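# A Short Convergence Proof for Stochastic Collapsed Variational Inference in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCVB0 algorithm of Foulds et al. learns topic models from large corpora using only running averages. Its convergence was argued by building a Lyapunov function from the EM lower bound and appealing to a general theorem on stochastic approximation. We give a direct proof which needs neither, and which allows unrelated step sizes for documents and topics. As printed, the theorem omits a condition on the sampling noise, and a two-word corpus shows that almost sure convergence can fail without one. We prove the theorem, for all of the original step sizes, on every run in which a running average of the noise tends to zero. This condition is necessary for the algorithm's statistics to converge to an EM fixed point, and it holds for the usual schedules.

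## 1 Introduction

Latent Dirichlet allocation (LDA) [5] is often fitted to corpora that are too large for batch inference. The SCVB0 algorithm of Foulds, Boyles, DuBois, Smyth and Welling [10] handles such corpora one token at a time. It maintains running averages of document statistics and topic statistics, with step sizes $\rho_t^\Theta$ and $\rho_t^\Phi$. Theorem 5.1 of [10] asserts that the algorithm converges to a stationary point of a MAP objective whenever

$$
0<\rho_t^c\le 1,\qquad \sum_t\rho_t^c=\infty,\qquad \rho_t^c\to0,\qquad c\in\{\Theta,\Phi\}. \tag{1}
$$

The end of Appendix B of [10] makes the conclusion precise: the distance to the set of stationary points tends to zero. We use the same notion of convergence.

The original argument forms a Lagrangian of the EM bound, checks four Lyapunov conditions, and invokes a theorem of Andrieu, Moulines and Priouret [2]. That theorem concerns a single step-size sequence. It also assumes that the series of weighted noise terms converges (see also [9, Proposition 4.6]), which does not follow from (1). In fact, for independently sampled tokens, **almost sure convergence under (1) alone is false** (Section 5.3). Any correct version needs a condition on the noise. Ours is weaker than that of [2], and it holds on every run whose statistics converge to an EM fixed point.

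In this work, we prove the theorem directly. A short calculation shows that the mean update increases the MAP objective, and a subtraction removes the noise. It then remains to show that the iterates cannot pass a non-stationary point without a definite gain. Beyond calculus and compactness, the proof uses only Sard's theorem, which [10] also uses. It is contained in Sections 3 and 4. Section 5 checks the noise condition for standard sampling schemes, and the appendices give two supplements.

## 2 Background

The corpus has $D$ documents and a vocabulary of $W$ words, and the model has $K$ topics. Document $j$ consists of $C_j\ge1$ tokens $w_{ij}$, and $C=\sum_jC_j$. Let $\alpha>0$ and $\eta_w>0$ be the hyper-parameters of SCVB0. The MAP objective is

$$
F(\theta,\phi)=\sum_{ij}\log\sum_k\theta_{jk}\phi_{kw_{ij}}+\alpha\sum_{jk}\log\theta_{jk}+\sum_{kw}\eta_w\log\phi_{kw}, \tag{2}
$$

where the rows of $\theta$ and $\phi$ are strictly positive probability vectors. Up to a constant, this is the log posterior with the hyper-parameters shifted by one, as in [3, 10].

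We call $\theta$ and $\phi$ the *blocks* $\Theta$ and $\Phi$. A block is *optimal* at a point if it maximizes $F$ when the other block is held fixed. The function $F$ is strictly concave in each block separately. Its set $S$ of stationary points therefore consists of the points at which both blocks are optimal.

### 2.1 SCVB0

We absorb the hyper-parameters into the statistics of [10], writing $x^\Theta_{jk}=N^\Theta_{jk}+\alpha$ and $x^\Phi_{kw}=N^\Phi_{wk}+\eta_w$. The remaining statistic $N^Z_k$ always equals $\sum_wN^\Phi_{wk}$, so it can be dropped. Normalizing each row of $x=(x^\Theta,x^\Phi)$ gives the parameter estimates $p(x)=(\theta,\phi)$. The responsibilities are $\gamma_{ijk}\propto\theta_{jk}\phi_{kw_{ij}}$, normalized over $k$, and the batch EM update $f(x)$ is

$$
f^\Theta_{jk}=\alpha+\sum_i\gamma_{ijk},\qquad f^\Phi_{kw}=\eta_w+\sum_{ij:\,w_{ij}=w}\gamma_{ijk}. \tag{3}
$$

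As in the analysis of [10], each iteration examines one token. Token $(i,j)$ proposes a target $Y_{ij}(x)$. Its topic entries are $\eta_w+C\gamma_{ijk}[w_{ij}=w]$, its entries for document $j$ are $\alpha+C_j\gamma_{ijk}$, and its other document rows are those of $x$. If $Y_t$ is the target proposed at iteration $t$, the update is

$$
x^c_{t+1}=(1-\rho^c_t)x^c_t+\rho^c_tY^c_t,\qquad c\in\{\Theta,\Phi\}. \tag{4}
$$

Write the average of $Y_{ij}(x)$ over all tokens as $\bar Y(x)=x+h(x)$. Each row of $h(x)$ is $\pi$ times the corresponding row of $f(x)-x$, where $\pi=C_j/C$ for document $j$ and $\pi=1$ for a topic.

Fix a cube $X=[\lambda,\Lambda]^{(D+W)K}$ containing $x_1$, with $\lambda>0$ small enough and $\Lambda$ large enough that every $Y_{ij}$ maps $X$ into itself. The iterates stay in $X$, and $p$, $f$, $h$ and $F\circ p$ are smooth there.

Sections 3 and 4 apply to any targets $Y_t\in X$ and any constants $\pi\in(0,1]$. They therefore also cover minibatch averages, and the idealization in [10] in which $\pi=1$ for every row.

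## 3 SCVB0 as Perturbed Ascent

We first show that the mean update of each block increases $F$ to first order. Differentiating (2) gives $\theta_{jk}\,\partial F/\partial\theta_{jk}=f^\Theta_{jk}$ and $\phi_{kw}\,\partial F/\partial\phi_{kw}=f^\Phi_{kw}$. Let $y$ be a row of $x$, let $y'$ be the corresponding row of $f(x)$, and let $y_\bullet$ and $y'_\bullet$ be their sums. By the chain rule,

$$
g_l:=\frac{\partial (F\circ p)}{\partial y_l}=\frac{y'_l}{y_l}-\frac{y'_\bullet}{y_\bullet}. \tag{5}
$$

Hence $\sum_ly_lg_l=0$, and $y'_l-y_l=y_lg_l+(y'_\bullet/y_\bullet-1)y_l$. Multiplying the second identity by $\pi g_l$ and summing gives

$$
q^c(x):=\big\langle\nabla_{x^c}(F\circ p)(x),\,h^c(x)\big\rangle=\sum_{\text{rows } y \text{ of } x^c}\pi\sum_l y_l\,g_l^2 . \tag{6}
$$

Thus $q^c$ is continuous and nonnegative. By concavity, it vanishes exactly when block $c$ is optimal at $p(x)$.

Next we remove the noise $\xi_t=Y_t-\bar Y(x_t)$. Average it in the same way that the algorithm averages its targets:

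$$
e_1=0,\qquad e^c_{t+1}=(1-\rho^c_t)e^c_t+\rho^c_t\xi^c_t. \tag{7}
$$

Subtracting (7) from (4) shows that $s_t=x_t-e_t$ satisfies $s^c_{t+1}=(1-\rho^c_t)s^c_t+\rho^c_t\bar Y^c(x_t)$. In particular, $s_t$ stays in $X$. Since $\bar Y$ is Lipschitz on $X$,

$$
s^c_{t+1}=s^c_t+\rho^c_t\big(h^c(s_t)+O(|e_t|)\big). \tag{8}
$$

## 4 Convergence Analysis

The following result is deterministic, and applies however the tokens are chosen.

**Theorem 4.1.** *Let the step sizes satisfy (1). On every run of SCVB0 for which $e_t\to0$, the objective $F(p(x_t))$ converges, and the distance from $p(x_t)$ to the stationary set $S$ tends to zero.*

*Proof.* It suffices to prove this for $p_t=(\theta_t,\phi_t):=p(s_t)$, because $p_t-p(x_t)\to0$. This sequence lies in the compact set $p(X)$, and its block $c$ moves by $O(\rho^c_t)$ at step $t$. By (6), (8) and Taylor's formula, uniformly over document blocks $\theta$ occurring in $p(X)$,

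$$
F(\theta,\phi_{t+1})-F(\theta,\phi_t)=\rho^\Phi_t\big(q^\Phi(s_t)+O(|\theta-\theta_t|)+o(1)\big). \tag{9}
$$

The same holds with the blocks exchanged.

**Claim.** *Suppose that $p_m\to p^*=(\theta^*,\phi^*)\notin S$ as $m$ runs through a subsequence. For every sufficiently small $r>0$, the first time $n=n(m)>m$ with $|p_n-p^*|\ge r$ is finite for large $m$, and $\liminf_m F(p_n)>F(p^*)$.*

Some block is not optimal at $p^*$, say $\Phi$. By (6) and compactness, $q^\Phi(x)$ is bounded away from zero when $x\in X$ and $p(x)$ is near $p^*$. So (9) gives a constant $\kappa>0$ such that, for small $r$, large $m$ and $m\le t<n$,

$$
F(\theta,\phi_{t+1})-F(\theta,\phi_t)\ge\kappa\rho^\Phi_t\qquad\text{for both }\theta=\theta_t\text{ and }\theta=\theta^*. \tag{10}
$$

Since $F(\theta^*,\phi_t)$ is bounded and $\sum_t\rho^\Phi_t=\infty$, the time $n$ is finite.

Regard each step as a move of $\phi$ followed by a move of $\theta$. Let $\sigma\in[m,n]$ be the earliest time such that none of the $\theta$-moves in steps $\sigma,\dots,n-1$ lowers $F$. As $m\to\infty$,

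$$
F(p_\sigma)\ge F(\theta^*,\phi_\sigma)-o(1). \tag{11}
$$

For those $m$ with $\sigma=m$, this follows from continuity. For the others, the $\theta$-move in step $\sigma-1$ lowers $F$, so the exchanged form of (9) forces $q^\Theta(s_{\sigma-1})\to0$. Block $\Theta$ is then optimal at every limit point of these $p_\sigma$, which gives (11).

Now apply (10) with $\theta=\theta_t$ from time $\sigma$ on, then (11), then (10) with $\theta=\theta^*$ before time $\sigma$:

$$
\begin{aligned}
F(p_n)&\ge F(p_\sigma)+\kappa\sum_{\sigma\le t<n}\rho^\Phi_t\\
&\ge F(\theta^*,\phi_\sigma)+\kappa\sum_{\sigma\le t<n}\rho^\Phi_t-o(1)\\
&\ge F(\theta^*,\phi_m)+\kappa\sum_{m\le t<n}\rho^\Phi_t-o(1).
\end{aligned}
$$

The last sum is at least a constant multiple of $|\phi_n-\phi_m|$. Hence, for some $\kappa'>0$, every limit point $p'=(\theta',\phi')$ of the exit points $p_n$ satisfies

$$
F(p')\ge F(p^*)+\kappa'|\phi'-\phi^*|. \tag{12}
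$$

If $\phi'\ne\phi^*$, this gives $F(p')>F(p^*)$. Otherwise $\theta'\neq\theta^*$, and (12) reads $F(\theta',\phi^*)\ge F(\theta^*,\phi^*)$. By strict concavity, block $\Theta$ is then not optimal at $p^*$ either. We may take $r$ at the outset to be small enough for each non-optimal block. So (12) also holds with the blocks exchanged, and again $F(p')>F(p^*)$. This proves the claim.

Suppose now that $F(p_t)$ does not converge. Sard's theorem [17] states that the stationary values of a $C^\infty$ real function on an open subset of Euclidean space form a null set. We can therefore choose

$$
\liminf F(p_t)<u<v<\limsup F(p_t)\qquad\text{with } v\notin F(S).
$$

There are arbitrarily late times $m<m'$ such that $F(p_m)\ge v$, $F(p_t)<v$ for $m<t\le m'$, and $F(p_{m'})<u$. The steps tend to zero, so a subsequence of these $p_m$ converges to a point $p^*$ with $F(p^*)=v$. Thus $p^*\notin S$. Take $r$ so small that $F>u$ within distance $r$ of $p^*$. Then $n\le m'$, and so $F(p_n)<v$, contradicting the claim.

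Hence $F(p_t)$ converges. Its limit equals $F(p^*)$ for every limit point $p^*$ of $p_t$, so by the claim every limit point lies in $S$. ∎

The hypothesis $e_t\to0$ excludes no run on which the statistics converge to an EM fixed point. Indeed, if $x_t\to x^*=f(x^*)$, then $\bar Y(x_t)\to x^*$. Its running average $s_t$ has the same limit, and so $e_t=x_t-s_t\to0$.

Since the steps tend to zero, the limit points of $p(x_t)$ form a connected set. When the stationary points are isolated, the estimates therefore converge to one of them. Appendix A shows that the unnormalized statistics also approach the EM fixed points. Appendix B gives a single limit for a range of polynomial schedules, with no isolation assumption.

## 5 Sampling Schemes

We now check the condition $e_t\to0$, one coordinate at a time, dropping the superscript $c$. Note that $|\xi_t|\le\Lambda$.

Divide time into consecutive windows $I$ with $1\le\sum_{t\in I}\rho_t\le2$. Let $\Delta_I$ be the largest value of $|\sum\rho_t\xi_t|$ over initial segments of $I$. If $I=[m,m')$, then unrolling (7) and summing by parts gives

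$$
|e_t|\le|e_m|\prod_{m\le\tau<t}(1-\rho_\tau)+2\Delta_I,\qquad m\le t\le m'. \tag{13}
$$

Over a whole window the product is less than $1/2$, so $\Delta_I\to0$ implies $e_t\to0$. In particular, convergence of $\sum_t\rho_t\xi_t$, which is assumed in [2], implies our condition.

### 5.1 Independent Tokens

Suppose that tokens are drawn independently and uniformly, and condition on $x_1$. The $\xi_t$ are then martingale differences. The maximal Azuma–Hoeffding inequality [11] states that a martingale starting at zero, with increments bounded by constants $\beta_t$, reaches absolute value $\epsilon$ with probability at most $2\exp(-\epsilon^2/(2\sum\beta_t^2))$. Therefore

$$
\Pr(\Delta_I\ge\epsilon)\le2\exp\Big(-\frac{\epsilon^2}{4\Lambda^2\max_{t\in I}\rho_t}\Big). \tag{14}
$$

By the Borel–Cantelli lemma, *the conclusion of Theorem 4.1 holds almost surely if both schedules satisfy (1) and*

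$$
\sum_t\exp(-\delta/\rho_t)<\infty\qquad\text{for every }\delta>0. \tag{15}
$$

This includes every square-summable schedule satisfying (1), and every one with $\rho_t\log t\to0$.

### 5.2 Sweeps Through the Corpus

Suppose instead that the algorithm makes repeated sweeps, each visiting every token once in an arbitrary order. *If the step sizes are nonincreasing, then (1) suffices, and the conclusion of Theorem 4.1 holds on every run.*

During the sweep starting at time $t$, the state changes by $o(1)$, so the $C$ noise terms sum to $o(1)$. Their weighted sum is thus $o(\rho_t)+O(\rho_t-\rho_{t+C})$. Add this over the complete sweeps in an initial segment of a window. The first terms total $o(1)$, and the second terms telescope to $o(1)$. At most $2C$ steps remain, each contributing $o(1)$. Hence $\Delta_I\to0$.

### 5.3 A Counterexample

For independent tokens, $\rho_t\log t\to0$ cannot be relaxed to $\rho_t\log t=O(1)$. Take $K=1$, $W=2$, $\eta_1=\eta_2=\eta$, and a single document containing each word once. Then $F=(1+\eta)\log(\phi_{11}\phi_{12})$, whose only stationary point is $\phi=(1/2,1/2)$.

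Let both schedules be $\rho_t=1/\log(t+2)$, which satisfies (1). Start with topic counts $N_1=N_2=1$. Their sum remains $2$, and each draw of the first word multiplies $N_2$ by $1-\rho_t$.

The time interval $[2^n,2^{n+1})$ contains $\lfloor2^n/n\rfloor$ disjoint stretches of $n$ steps. Each consists entirely of the first word with probability $2^{-n}$. These events are independent, and the sum of their probabilities over all $n$ diverges. Almost surely, infinitely many of them occur.

For large $n$, the step sizes in such a stretch sum to at least $n/\log(2^{n+1}+2)\ge1$. At its end, $N_2\le2\exp(-1)<3/4$. So, almost surely,

$$
\phi_{12}\le\frac{3/4+\eta}{2+2\eta}<\frac12\qquad\text{infinitely often},
$$

and the estimates do not approach $S$.

The statistics fail in the same way for any number of topics. The total $\sum_kN^\Phi_{2k}$ follows the same recursion as $N_2$, but equals $1$ at every EM fixed point.

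## 6 Discussion / Related Work

Apart from [10], the closest result is the convergence theorem for online EM of Cappé and Moulines [7, Theorem 5], which assumes a single square-summable schedule. Like Delyon, Lavielle and Moulines [8], they use the objective composed with the M-step as a Lyapunov function. Equation (6) is an explicit multinomial form of their calculation. Zeng, Liu and Cao [21] also treat SCVB0 as online EM, and Karimi et al. [12] analyze incremental and variance-reduced EM methods, with an application to topic models.

Several other ingredients are classical. Subtracting a running average of the noise is a device used by Ljung [14] and Tsitsiklis [19], and Wang, Chong and Kulkarni [20] study when noise conditions of this kind are necessary. The window criterion follows Kushner and Clark [13], and condition (15) appears in Benaïm [4]. Deducing convergence from a gain at exit times, together with a thin set of stationary values, is the method of Nurminskii [16]. We have proved what we need from each of these ideas.

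The step that we have not seen elsewhere is the use of the time $\sigma$ and the frozen block $\theta^*$ to handle two unrelated schedules. The standard theory of two time scales [6] requires the ratio of the step sizes to tend to zero, whereas (1) allows it to oscillate without bound. With a single schedule, the setting of [2, 7], this step can be omitted. Near $p^*$, each iteration then gains at least $\kappa\rho_t$ and moves by $O(\rho_t)$, so the claim is immediate.

## 7 Conclusions

We have derived the convergence of SCVB0 from one gradient identity, one subtraction and an exit-time argument. The proof needs no EM lower bound, Lagrange multipliers or general theorem on stochastic approximation. It covers every pair of schedules in (1), and supplies the noise condition missing from the original statement.

We leave two questions open. One is whether (1) alone makes the distance to $S$ tend to zero in probability under independent sampling. The other is which schedules, beyond those of Appendix B, guarantee a single limit when the stationary points are not isolated.

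## A Convergence of the Unnormalized Statistics

Under the hypotheses of Theorem 4.1, we show that $f(x_t)-x_t\to0$. By compactness, the distance from $x_t$ to the set of EM fixed points then tends to zero.

The function $F(\cdot,\phi)$ has a negative definite Hessian and tends to $-\infty$ at the boundary. It therefore has a unique maximizer $\hat\theta(\phi)$, which is smooth in $\phi$ by the implicit function theorem. The update $f(x)$ depends only on $p(x)$. Let $G(\phi)$ be its topic block at $(\hat\theta(\phi),\phi)$. Theorem 4.1 gives $\theta_t-\hat\theta(\phi_t)\to0$, so $f^\Phi(s_t)=G(\phi_t)+o(1)$.

By (5) and (8), an entry $y_l/y_\bullet$ in block $c$ of $p_t$ changes at step $t$ by

$$
\rho^c_t\big(\pi g_l\,y_l/y_\bullet+O(|e_t|+\rho^c_t)\big), \tag{16}
$$

with $y$ and $g$ evaluated at $s_t$. Theorem 4.1 gives $g_l\to0$, so $G(\phi_{t+1})-G(\phi_t)=o(\rho^\Phi_t)$. Each row $d_t$ of $s^\Phi_t-G(\phi_t)$ thus satisfies

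$$
d_{t+1}=(1-\pi\rho^\Phi_t)d_t+o(\rho^\Phi_t).
$$

Since $\sum_t\rho^\Phi_t=\infty$, this implies $d_t\to0$. Hence $f^\Phi(s_t)-s^\Phi_t\to0$. The same argument applies to the document block, and $x_t-s_t\to0$ completes the proof.

## B Convergence to a Single Point

Suppose that tokens are drawn independently and uniformly. Suppose also that both schedules lie between positive multiples of $t^{-a}$, where $2/3<a<1$. This range includes the exponent $0.9$ used in [10]. We show that $p(x_t)$ converges almost surely to a single stationary point, using the finite-length argument of [1, 18].

Fix $b$ with $1-a<b<a/2$. A window starting at time $m$ has length $o(m)$. Taking $\epsilon=m^{-b}$ in (14), the Borel–Cantelli lemma and (13) give $|e_t|=O(t^{-b})$ almost surely. Fix such a run, and put

$$
\delta_t=|\nabla(F\circ p)(s_t)|+t^{-b}.
$$

By (16), $|p_{t+1}-p_t|=O(t^{-a}\delta_t)$. By (6), (8), Taylor's formula and the arithmetic–geometric mean inequality, there are constants $\kappa,L>0$ with

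$$
\begin{aligned}
F(p_{t+1})-F(p_t)&=\sum_c\rho^c_tq^c(s_t)+O\big(t^{-a-b}|\nabla(F\circ p)(s_t)|+t^{-2a}\big)\\
&\ge\kappa t^{-a}\delta_t^2-Lt^{-a-2b}.
\end{aligned}
$$

Let $F_\infty=\lim F(p_t)$, and define

$$
U_t=F_\infty-F(p_t)+L\sum_{\tau\ge t}\tau^{-a-2b}.
$$

Then $U_t-U_{t+1}\ge\kappa t^{-a}\delta_t^2$, and $U_t$ decreases to zero.

The Łojasiewicz inequality [15] states that if $H$ is real analytic near $x^*$, then $|H(x)-H(x^*)|^\mu=O(|\nabla H(x)|)$ near $x^*$, for some $\mu\in(0,1)$. Apply it to $H=F\circ p$ on a finite cover of the compact set of limit points of $s_t$. This gives $|F_\infty-F(p_t)|^\mu=O(\delta_t)$ for all $\mu<1$ close enough to $1$.

The sum in $U_t$ is $O(t^{1-a-2b})$, and $a+2b-1>b$. Taking $\mu$ close enough to $1$ therefore gives $U_t^\mu=O(\delta_t)$. By concavity, for some $\kappa'>0$,

$$
U_t^{1-\mu}-U_{t+1}^{1-\mu}\ge(1-\mu)U_t^{-\mu}(U_t-U_{t+1})\ge\kappa't^{-a}\delta_t .
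$$

The left side telescopes, so $\sum_t|p_{t+1}-p_t|<\infty$. Hence $p(x_t)$ converges, and by Theorem 4.1 its limit is stationary.
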